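# Sharp gap and weight conditions for weak convergence to common fixed points of finitely many proximal mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)ST_nx_n$, with $0\le\alpha_n\le\bar\alpha<1$, in an infinite-dimensional Hilbert space. Here $T_n$ is one of, or a weighted mean of, finitely many mappings that share a fixed point with $S$. Let $\{g_n\}$ be nondecreasing, and assume that at time $n$ each mapping has been used in the last $g_n$ steps, or that each weight is at least $1/g_n$. When all the mappings, including $S$, are proximal, either assumption guarantees weak convergence for every finite family if and only if $g_n=O(\log n)$. For firmly nonexpansive mappings the exact condition is $g_n=O(1)$. For metric projections it is $g_n=O(\log^2n)$ in the case of weighted means; for projections used one at a time, we place the critical growth between $\log n$ and $\log^2n$. We give applications to systems of equilibrium problems and to random orders.

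**Keywords:** Common fixed point, Proximal mapping, Nonspreading mapping, Weak convergence, Equilibrium problem.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $F(T)$ is the fixed point set of a mapping $T:H\to H$. Recall that $T$ is *firmly nonexpansive* if
$$\|Tx-Ty\|^2\le\langle x-y,Tx-Ty\rangle\qquad(x,y\in H).$$
Following Kohsaka and Takahashi [17], we call $S$ *nonspreading* if
$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2\qquad(x,y\in H).$$
The *proximal mapping* of a proper lower semicontinuous convex function $f$ sends $x$ to the minimizer of $f(y)+\frac12\|x-y\|^2$. Metric projections onto nonempty closed convex sets are proximal, proximal mappings are firmly nonexpansive, and firmly nonexpansive mappings are nonspreading.

Plubtieng and Chornphrom [20] studied the iteration
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)ST_nx_n,\qquad n\ge1,\tag{1.1}$$
and applied it to equilibrium problems. Let $S$ be nonspreading, let the $T_n$ be firmly nonexpansive and share a fixed point with $S$, and let $\alpha_n$ stay away from $0$ and $1$. They proved weak convergence under the conditions of Aoyama et al. [3]:
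$$\sum_n\sup_z\|T_{n+1}z-T_nz\|<\infty,\qquad F(\lim T_n)=\bigcap_nF(T_n).$$
These conditions make $T_n$ settle down to a single mapping. For a system of problems, however, one keeps switching among several mappings $P_1,\dots,P_m$. We therefore take
$$T_n=\sum_{i=1}^mw_{n,i}P_i,\qquad w_{n,i}\ge0,\quad\sum_{i=1}^mw_{n,i}=1,\tag{1.2}$$
and ask how rarely a mapping may be used.

Let $\{g_n\}$ always denote a nondecreasing sequence of positive integers, and consider the condition
$$\sum_{\max\{0,\,n-g_n\}<l\le n}w_{l,i}\ge1\qquad\text{for all } i \text{ and all large } n.\tag{1.3}$$
We call the array $(w_{n,i})$

- a *sequential control with bound* $\{g_n\}$ if all weights are $0$ or $1$ and (1.3) holds;
- a *simultaneous control with bound* $\{g_n\}$ if $w_{n,i}\ge1/g_n$ for all $i$ and all large $n$.

A simultaneous control also satisfies (1.3) when $g_n=o(n)$.

Weak convergence for bounded $\{g_n\}$ is classical; see Bregman [7], Browder [9], and Bauschke and Borwein [4]. No growth condition is needed in finite dimensions [1, 22], for products of projections onto finitely many subspaces [2], or for three convex sets [12]. Countably many subspaces are treated in [13]. For general finite families in infinite dimensions, Tseng [22] allowed cycles of unbounded length, but his conclusion is weaker than weak convergence of the whole sequence. Borodin and Kopecká [6] discuss the problem of weak convergence for projections in arbitrary order.

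In this paper we determine which bounds $\{g_n\}$ guarantee weak convergence of (1.1)–(1.2) for every finite family with a common fixed point. For infinite-dimensional $H$ and $0\le\alpha_n\le\bar\alpha<1$, the answer is as follows.

| Class containing $S,P_1,\dots,P_m$ | Sequential controls | Simultaneous controls |
|---|---|---|
| firmly nonexpansive | iff $g_n=O(1)$ | iff $g_n=O(1)$ |
| proximal | iff $g_n=O(\log n)$ | iff $g_n=O(\log n)$ |
| metric projections | if $g_n=O(\log n)$; only if $g_n=O(\log^2n)$ | iff $g_n=O(\log^2n)$ |

Sufficiency in the first row is the classical result. The counterexamples use at most sixteen mappings $P_i$, a number we have not tried to minimize. The exact rate for sequential projections remains open.

Several ideas come from elsewhere. Comparing the last iterate with earlier iterates is a familiar device in stochastic optimization [21]. Chains of almost lossless quarter turns and widely separated time scales appear in the counterexamples to norm convergence of Hundal [15] and of Kopecká and Paszkiewicz [18]. Lemma 4.2 is a discrete form of the Brezis–Ekeland principle [8].

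## 2 Preliminaries

We begin with four known results.

**Lemma 2.1.** [19, 5] *Let $\emptyset\ne F\subset H$. If $\lim\|x_n-v\|$ exists for each $v\in F$ and all weak cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

**Lemma 2.2.** [16, 17] *Let $S$ be nonspreading with $F(S)\neq\emptyset$. Then $\|Sx-v\|\le\|x-v\|$ for $v\in F(S)$. If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $x\in F(S)$.*

**Lemma 2.3.** [14] *For nonnegative numbers $\ell_j$ one has $\sum_j\big((\ell_1+\dots+\ell_j)/j\big)^2\le4\sum_j\ell_j^2$. Consequently,*
$$\sum_j\frac{\ell_j(\ell_1+\dots+\ell_j)}j\le2\sum_j\ell_j^2 .$$

**Lemma 2.4.** [5] *Let $P$ be the proximal mapping of $f$, where $\min f=0$, and define $\rho\ge0$ by*
$$\rho(x)^2=\min_y\{\|x-y\|^2+2f(y)\}=\|x-Px\|^2+2f(Px).$$
*Then $\rho^2/2$ is convex, its gradient $I-P$ is nonexpansive, $F(P)=\{f=0\}=\{\rho=0\}$, and*
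$$\|Px-y\|^2\le\|x-y\|^2-\rho(x)^2+2f(y)\qquad(x,y\in H).\tag{2.1}$$

As an infimum of $1$-Lipschitz functions, $\rho$ is $1$-Lipschitz. Replacing $y$ by $z$ changes $\|Px-y\|^2-\|x-y\|^2$ by $2\langle Px-x,y-z\rangle$. Hence (2.1) gives
$$\|Px-z\|^2\le\|x-z\|^2+2f(y)+2\rho(x)\|y-z\|\qquad(x,y,z\in H).\tag{2.2}$$

The next lemma provides the triangles used in Section 4. Define $\chi$ on $\mathbb Z/3\mathbb Z$ by $\chi(0)=0$ and $\chi(\pm1)=\pm1$, and note that
$$\chi(k+1-l)-\chi(k-l)=1\qquad\text{if } l\equiv k\text{ or }l\equiv k+1\pmod 3.\tag{2.3}$$

**Lemma 2.5.** *Let $\lambda_b,\eta_b>0$ be indexed by a set of integers, and assume that $\sum_{c\ne b}\lambda_{\max(b,c)}/\sqrt{\eta_b\eta_c}\le2/3$ for each $b$. Then a separable real Hilbert space contains vectors $\zeta_{b,k}$, $k\in\mathbb Z/3\mathbb Z$, such that*
$$\|\zeta_{b,k}\|^2=\eta_b,\qquad\langle\zeta_{b,k},\zeta_{c,l}\rangle=\lambda_b\,\chi(k-l)\quad(b>c).$$

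*Proof.* Let $Z$ be the Hermitian matrix with $Z_{bb}=\eta_b$ and $Z_{bc}=-2\mathrm i\lambda_b/\sqrt3$ for $b>c$. The matrix $(Z_{bc}/\sqrt{\eta_b\eta_c})$ is diagonally dominant, so $Z$ is positive semidefinite. It is therefore the Gram matrix of vectors $\zeta_b$ in a separable complex Hilbert space, with inner product linear in the first variable. Put $\zeta_{b,k}=e^{2\pi\mathrm ik/3}\zeta_b$ and take the real part of the inner product. □

## 3 Weak convergence theorem

In this section we prove the sufficiency statements. Part (i) is essentially known and is included for comparison.

**Theorem 3.1.** *Let $S,P_1,\dots,P_m:H\to H$ have a nonempty set $F$ of common fixed points, and let $0\le\alpha_n\le\bar\alpha<1$. For every $x_1\in H$, the sequence (1.1)–(1.2) converges weakly to a point of $F$ in each of the following cases.*

(i) *The $P_i$ are firmly nonexpansive, (1.3) holds with bounded $\{g_n\}$, and either $S$ is firmly nonexpansive, or $S$ is nonspreading and $\inf\alpha_n>0$.*

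(ii) *$S$ and the $P_i$ are proximal mappings, and (1.3) holds with $g_n=O(\log n)$.*

(iii) *$S$ and the $P_i$ are metric projections, and the control is simultaneous with bound $g_n=O(\log^2n)$.*

*Proof.* Put $y_n=T_nx_n$ and let $v\in F$.

(i) Firm nonexpansiveness and convexity give
$$\|y_n-v\|^2\le\|x_n-v\|^2-\sum_iw_{n,i}\|x_n-P_ix_n\|^2,$$
while
$$\|x_{n+1}-v\|^2=\alpha_n\|x_n-v\|^2+(1-\alpha_n)\|Sy_n-v\|^2-\alpha_n(1-\alpha_n)\|x_n-Sy_n\|^2.$$
Thus $\|x_n-v\|$ is nonincreasing, $\sum_iw_{n,i}\|x_n-P_ix_n\|^2\to0$, and $x_n-y_n\to0$. Either assumption on $S$ now gives $y_n-Sy_n\to0$, so $x_{n+1}-x_n\to0$. Let $g=\max g_n$. For large $n$, each $i$ has weight at least $1/g$ at one of the last $g$ times. Hence $x_n-P_ix_n\to0$, and Lemmas 2.1 and 2.2 apply.

For (ii) and (iii), write $P_0=S$. Let $f_i,\rho_i$ correspond to $P_i$ as in Lemma 2.4, the $f_i$ being indicator functions in case (iii). Set
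$$R=\max_{0\le i\le m}\rho_i,\qquad\delta_n=\Big(\sum_{i=1}^mw_{n,i}\rho_i(x_n)^2+\rho_0(y_n)^2\Big)^{1/2}.$$
By (2.1) and convexity,
$$\|x_{n+1}-v\|^2\le\|x_n-v\|^2-(1-\bar\alpha)\delta_n^2 .$$
So $\lim\|x_n-v\|$ exists and $\sum\delta_n^2<\infty$. Also
$$\|x_{n+1}-x_n\|\le\|Sy_n-x_n\|\le2\delta_n.\tag{3.1}$$
The functions $\rho_i^2$ are weakly lower semicontinuous. By Lemma 2.1, it suffices to show that $R(x_N)\to0$.

Let $M<N$, and suppose that points $q_0,\dots,q_m$ satisfy
$$2f_i(q_i)\le a,\qquad\|q_i-x_M\|\le d.\tag{3.2}$$
Then $R(x_M)^2\le a+d^2$. Apply (2.2), with $y=q_i$ and $z=x_M$, first to each $P_i$ and then to $S$. This gives, for every $n$,
$$\|x_{n+1}-x_M\|^2\le\|x_n-x_M\|^2+2a+4d\delta_n .$$
Summing over $M\le n<N$ and using $R(x_N)\le R(x_M)+\|x_N-x_M\|$, we obtain
$$R(x_N)^2\le2d^2+6a(N-M)+8d\sum_{n=M}^{N-1}\delta_n.\tag{3.3}$$
From now on $N$ is large and $g=g_N$.

(ii) For $1\le j\le N/(2g)$, put $M=N-jg$ and $\ell_j=(\sum_{M\le n<M+g}\delta_n^2)^{1/2}$. By (1.3) and the monotonicity of $\{g_n\}$, each $i\ge1$ has total weight at least $1$ on $[M,M+g)$. Hence $\rho_i(x_n)\le\ell_j$ for some $n$ in this interval, and we take $q_i=P_ix_n$. We also take $q_0=Sy_M$. By (3.1) and the Cauchy–Schwarz inequality, (3.2) holds with $a=\ell_j^2$ and $d=3\sqrt g\,\ell_j$. So (3.3) yields
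$$R(x_N)^2\le24gj\,\ell_j^2+24g\,\ell_j(\ell_1+\dots+\ell_j).$$
Divide by $j$, sum over $j$, and use Lemma 2.3:
$$R(x_N)^2\log\frac N{2g_N}\le72\,g_N\sum_{n\ge N/2}\delta_n^2 .$$
Since $g_N=O(\log N)$, it follows that $R(x_N)\to0$.

(iii) For $g\le t\le N/2$, put $M=N-t$, $q_0=Sy_M$, and $q_i=P_ix_M$ for $i\ge1$. As $w_{M,i}\ge1/g$, condition (3.2) holds with $a=0$ and $d=2\sqrt g\,\delta_M$. Therefore
$$R(x_N)^2\le8g\,\delta_{N-t}^2+16\sqrt g\,\delta_{N-t}(\delta_{N-1}+\dots+\delta_{N-t}).$$
Dividing by $t$ and summing as before, we get
$$R(x_N)^2\log\frac N{2g_N}\le40\sqrt{g_N}\sum_{n\ge N/2}\delta_n^2 .$$
Since $g_N=O(\log^2N)$, again $R(x_N)\to0$. □

## 4 Weak divergence theorem

We now show that none of the three growth conditions in Theorem 3.1 can be relaxed.

**Theorem 4.1.** *Let $H$ be infinite-dimensional, let $\alpha_n=\alpha\in[0,1)$ for all $n$, and let $p\in\{0,1,2\}$. Assume that*
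$$\limsup_{n\to\infty}\frac{g_n}{(\log n)^p}=\infty .$$
*For each of the two kinds of control, there are mappings $S,P_1,\dots,P_m$ fixing $0$, a control of that kind with bound $\{g_n\}$, and a point $x_1$, such that (1.1)–(1.2) does not converge weakly. Moreover:*

(i) *if $p=0$, then $S=I$, $m=8$ and the $P_i$ are firmly nonexpansive;*

(ii) *if $p=1$, then $S=I$, $m=16$ and the $P_i$ are proximal mappings;*

(iii) *if $p=2$, then $S$ is the projection onto a hyperplane, $m=16$ and the $P_i$ are metric projections.*

We prescribe a route near the unit sphere and build mappings whose iterates follow it (Lemma 4.2). Divergence comes from repeated excursions in one fixed direction (Lemmas 4.3 and 4.4). An excursion can only be made once $g_n$ is large, so the orbit must first stay almost at rest for a long time $N$ and then accelerate. It does so through $O(\log N)$ quarter turns, each twice as fast as the previous one. For $p=1,2$, Lemma 4.5 makes the cost of each turn $O(g_N^{-1/p})$, apart from a summable term.

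A *move* is a quadruple $(z,u,a,c)$ consisting of a *position* $z\in H$, a *displacement* $u\in H$, a *tolerance* $a>0$ and a *colour* $c\in\{1,\dots,m\}$. It leads from $z$ to $z-u$. A *path from $e$ to $e'$* is a finite list of moves $(z_n,u_n,a_n,c_n)_{n=1}^L$. Its *defect* is
$$\|e-z_1\|+\sum_{n=1}^L\|z_n-u_n-z_{n+1}\|,\qquad\text{where }z_{L+1}=e'.$$
For a set $\mathcal M$ of moves containing every colour and for $p\in\{1,2\}$, define
$$\Phi_i(x)=\sup\big\{a^{1-p}(\langle u,x\rangle-a)_+^p:(z,u,a,i)\in\mathcal M\big\}.\tag{4.1}$$
This function is convex, lower semicontinuous and nonnegative, and $\Phi_i(0)=0$. For each move of colour $i$,
$$\langle u,x\rangle\le2a+\Phi_i(x)\qquad(x\in H).\tag{4.2}$$
Below, $C$ denotes absolute constants and $\gamma=(1-\alpha)/2$.

**Lemma 4.2.** *Let $S=I$ and let $P_i$ be the proximal mapping of $\Phi_i/\gamma$. For each time $n$, let a triple $(z_n,u_n,a_n)$ be given. Assume that either it comes from a move in $\mathcal M$ whose colour $c$ satisfies $w_{n,c}\ge1/2$, or $u_n=0$ and $a_n=0$ (an idle time). Define the cost of time $n$ by*
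$$\kappa_n=\sum_iw_{n,i}\Phi_i(z_n)+a_n+\|u_n\|^2+\|z_n-u_n-z_{n+1}\|.$$
*If $x_1=z_1$ is a unit vector, then $\|x_n-z_n\|^2\le(2/\gamma)\sum_{l<n}\kappa_l$ whenever $\|z_n\|=1$.*

*Proof.* Fix $n$ and put $\phi=\gamma\sum_iw_{n,i}\rho_i^2$. This function is convex, its gradient is nonexpansive, and $x_{n+1}=x_n-\nabla\phi(x_n)$. Hence
$$\phi(x_{n+1})\le\phi(x_n)-\tfrac12\|\nabla\phi(x_n)\|^2\le\phi(z_n)+\tfrac12\|x_n-z_n\|^2-\tfrac12\|x_{n+1}-z_n\|^2.\tag{4.3}$$
By the definition of $\rho_i$, we have $\phi(z_n)\le2\sum_iw_{n,i}\Phi_i(z_n)$. At a move of colour $c$ we also have $\phi(x)\ge\frac\gamma2\|x-P_cx\|^2+\Phi_c(P_cx)$. Applying (4.2) at $P_cx$, we deduce that
$$\langle u_n,x\rangle\le\phi(x)+2a_n+\frac{\|u_n\|^2}{2\gamma}\qquad(x\in H).\tag{4.4}$$
This is trivially true at idle times.

Let $V_n=\|x_n\|^2-2\langle x_n,z_n\rangle$. All the mappings fix $0$, so $\|x_{n+1}\|\le1$. From (4.3) and (4.4),
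$$V_{n+1}\le V_n+2\phi(z_n)+4a_n+\frac{\|u_n\|^2}\gamma+2\|z_n-u_n-z_{n+1}\|\le V_n+\frac2\gamma\kappa_n .$$
Finally, $V_1=-1$, and $\|x_n-z_n\|^2=V_n+1$ when $\|z_n\|=1$. □

**Lemma 4.3.** *The open unit ball of a separable Hilbert space contains a sequence $\{y_n\}_{n\ge0}$ such that $y_0=0$, $y_1\ne0$, $y_n\rightharpoonup0$, and*
$$\langle y_{n+1}-y_n,y_l\rangle\ge0\qquad\text{whenever } l\equiv n\text{ or }l\equiv n+1\pmod3 .$$

*Proof.* For $b\ge1$, define elements of $L^2(0,\infty)$ by
$$v_b(s)=\sqrt{2b-1}\,e^{-bs},\qquad v_b'=\Big(1-\frac1{8b^2}\Big)v_{b+1},$$
and let $I_b$ be the segment $[v_b,v_b']$. We have $\langle v_b,v_c\rangle=\sqrt{(2b-1)(2c-1)}/(b+c)\in(0,1)$, and so $v_b\rightharpoonup0$. For $c\ge b$,
$$\frac{\langle v_b,v_c\rangle}{\langle v_{b+1},v_c\rangle}\le\sqrt{1-\frac1{4b^2}}<1-\frac1{8b^2}.$$
We can therefore choose $\mu_c\in(0,1]$ so that, for all $b,c$ and all $q\in I_c$,
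$$\langle v_1,q\rangle\ge\mu_c,\qquad\langle v_{b+1}-v_b',q\rangle\ge\mu_{\max(b,c)},\qquad\langle v_b'-v_b,q\rangle\ge\mu_c\ \text{ if }b\le c.$$
Indeed, each $\mu_c$ is subject to only finitely many positive upper bounds.

Put $\lambda_0=1$. Successively choose reciprocals of integers $\lambda_b$ so small that, with $\eta_b=\mu_b\lambda_b/2$,
$$2\lambda_b\le\mu_b\lambda_{b-1},\qquad\lambda_b\le2^{-b}\sqrt{\eta_b\eta_c}\quad(1\le c<b).$$
The sums in Lemma 2.5 are at most $b2^{-b}\le1/2$, so that lemma provides vectors $\zeta_{b,k}$ for $b\ge1$. They satisfy $|\langle\zeta_{b,k},\zeta_{c,l}\rangle|\le\lambda_{\max(b,c)}$.

Let block $b$ consist of the points $v_b+j\lambda_b(v_b'-v_b)$, $j=0,\dots,1/\lambda_b$. List the blocks consecutively as $q_1,q_2,\dots$, and let $b(n)$ be the block of $q_n$. Put $y_0=0$ and $y_n=(q_n,\zeta_{b(n),n})$. Then $y_1\neq0$, $\|y_n\|<2$ and $y_n\rightharpoonup0$.

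Let $\Delta=\langle y_{n+1}-y_n,y_l\rangle$, where $l\ge1$ and $l\equiv n$ or $n+1$. Write $c=b(l)$, and $b=b(n)$ if $n\ge1$. There are five cases.

- If $n=0$, then $\Delta\ge\mu_c-\lambda_c\ge0$.
- If $b(n+1)=b+1$, then $\Delta\ge\mu_{\max(b,c)}-2\lambda_{\max(b,c)}\ge0$.
- If $b(n+1)=b<c$, then $\Delta\ge\lambda_b\mu_c-2\lambda_c\ge0$.
- If $b(n+1)=b=c$, then $\Delta\ge\lambda_b\mu_b-2\eta_b=0$.
- If $b(n+1)=b>c$, the first components contribute at least $-\lambda_b$, and by (2.3) the second components contribute exactly $\lambda_b$.

Dividing all $y_n$ by $2$ completes the proof. □

The paths $\Gamma_k$ in the next lemma are the excursions.

**Lemma 4.4.** *Let $y_1$ be as in Lemma 4.3 and let $0<\varepsilon_k\le1$ for $k\ge1$. There are a separable Hilbert space $H_0\ni y_1$, an orthonormal family $\{h_k,h_k'\}_{k\ge1}$ in $H_0$ orthogonal to $y_1$, and paths $\Gamma_k$ in $H_0$ from $h_k$ to $h_k'$, with defect zero and colours $1,\dots,4$, having the following properties.*

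(a) *Every move satisfies $\|u\|^2\le a\le1$ and $\|z\|\le1$. For $\mathcal M=\bigcup_k\Gamma_k$ and $p\in\{1,2\}$,*
$$\sum_{(z,u,a,c)\in\Gamma_k}(\Phi_c(z)+2a)\le\varepsilon_k .$$

(b) *Some position $\xi_k$ of $\Gamma_k$ is a unit vector with $\langle\xi_k,y_1\rangle=\|y_1\|^2$.*

(c) *$\langle u,h_k'\rangle\le0$ for every displacement $u$ and every $k$.*

*Proof.* Since $y_n\rightharpoonup0$, there are $1\le t_1<t_2<\cdots$ with $\langle y_{t_k},y_{t_l}\rangle\le\varepsilon_k/8$ for $l>k$. Take orthonormal vectors $h_{k,n},h_k'$ orthogonal to all the $y_n$. Put $h_k=h_{k,0}$ and
$$\xi_{k,n}=y_n+\sqrt{1-\|y_n\|^2}\,h_{k,n}\quad(0\le n\le t_k),\qquad\xi_{k,t_k+1}=h_k'.$$
Order the edges $(\xi_{k,n},\xi_{k,n+1})$ by $k$ and then by $n$. Give such an edge the colour $1+(n\bmod3)$ if $n<t_k$, and the colour $4$ if $n=t_k$.

Edges of the same colour have no common vertex. So, if $(\xi,\xi')$ is an edge with first index $k$ and $\xi''$ is an endpoint of a later edge of the same colour, then
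$$\langle\xi-\xi',\xi''\rangle\le\sigma,\tag{4.5}$$
where $\sigma=0$ for colours $1,2,3$ and $\sigma=\varepsilon_k/8$ for colour $4$.

For each edge, take a new unit vector $h$ orthogonal to all other vectors used, and replace the edge by the semicircle
$$\frac{\xi+\xi'}2+\cos\theta\,\frac{\xi-\xi'}2+\sin\theta\,\frac{\|\xi-\xi'\|}2\,h,\qquad0\le\theta\le\pi,$$
which lies on the unit sphere. Inscribe polygons so finely that the squared lengths of the chords with first index $k$ sum to at most $\varepsilon_k/8$. Chords inherit the colour of their edge. List all chords in order as $[A_q,A_q']$, $q\ge1$.

Up to a multiple of $h$, we have $A_q-A_q'=\beta_q(\xi-\xi')$, where the numbers $\beta_q>0$ sum to $1$ along each semicircle. Put $s_q=\|A_q-A_q'\|^2+\beta_q\sigma$. We claim that
$$\langle A_q-A_q',z\rangle\le s_q\tag{4.6}$$
if $z$ lies on chord $q$ or on a later chord of the same colour. On chord $q$, the left side is at most $\frac12\|A_q-A_q'\|^2$. On later chords of the same semicircle it is nonpositive, because their endpoints are closer to $A_q'$ than to $A_q$. On later semicircles it is at most $\beta_q\sigma$, by (4.5). This proves the claim.

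Choose increasing integers $L_q$ such that $\sum L_q/L_{q+1}\le\varepsilon_k/4$, the sum being over the chords with first index $k$. Divide chord $q$ into $L_q$ equal moves, with $u=(A_q-A_q')/L_q$ and $a=s_q/L_q$. These moves form the paths $\Gamma_k$.

Let $z$ lie on chord $q$, of colour $c$. By (4.6), chords $q'\le q$ contribute nothing to $\Phi_c(z)$. A later chord $q'$ contributes at most $a^{1-p}\|u\|^p\le2/L_{q'}$. Hence $\Phi_c(z)\le2/L_{q+1}$. Since the $s_q$ with first index $k$ sum to at most $\varepsilon_k/4$, (a) follows. Property (b) holds with $\xi_k=\xi_{k,1}$, and (c) holds because $\beta_q>0$. □

The next lemma is the main quantitative step. It is essential that the required number of moves is subexponential in a power of $r$ smaller than $2$.

**Lemma 4.5.** *Let $r\ge2$ be an integer and $L$ a positive multiple of $6r^{13r}$. Let $e,e'$ be orthonormal, and let $E$ be an infinite-dimensional closed subspace orthogonal to both. There is a path of $L$ moves from $e$ to $e'$ in $\operatorname{span}\{e,e'\}\oplus E$, with six colours and constant tolerance $a=1/(r^2L)$, having the following properties.*

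(a) *The defect is at most $4/r^2$, and every move satisfies $\|u\|^2\le Ca$ and $\|z\|\le2$. The component of $z$ in $\operatorname{span}\{e,e'\}$ lies on the quarter circle from $e$ to $e'$, and that of $u$ has norm at most $2/L$.*

(b) *Every displacement $u$ and every position $z$ satisfy $\langle u,z\rangle\le14/L$. If they belong to moves of the same colour, then $\langle u,z\rangle\le7a$.*

*Proof.* Number the moves $0,\dots,L-1$. Divide them into $r^2$ consecutive blocks of equal length, numbered by
$$s=s_1r+s_2,\qquad0\le s_1,s_2<r .$$
Divide each block into $2r^{10}$ phases of equal length, alternately of kind $1$ and kind $2$.

Positions and displacements will be sums of three mutually orthogonal components. Let $u$ be the displacement of a move in block $s$ and in a phase of kind $\nu$, and let $z$ be a position in block $t$. We estimate the contribution of each component to $L\langle u,z\rangle$. The symbol $[\,\cdot\,]$ equals $1$ if the enclosed statement is true and $0$ otherwise.

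*First component.* Move $n$ leads from the point with angle $\pi n/(2L)$ on the quarter circle to the point with angle $\pi(n+1)/(2L)$. If $\theta'$ is the angle of the first component of $z$, the contribution is $L\int\sin(\theta-\theta')\,d\theta$, the integral being taken between these two angles. This is at most
$$2[t<s]+3/r^2 .$$

*Second component.* Put $A_1(s,t)=[t_1<s_1]$ and $A_2(s,t)=[t_1=s_1,\ t_2<s_2]$, so that $A_1+A_2=[t<s]$. Take orthonormal vectors $\omega_t\in E$, $0\le t<r^2$, and set
$$d_s=2r^4\sum_t\big(A_1(s,t)-A_2(s,t)\big)\omega_t,\qquad\|d_s\|\le2r^5 .$$
In block $s$, start at $r^{-4}\omega_s$. Use the displacement $d_s/L$ in phases of kind $1$ and $-d_s/L$ in phases of kind $2$.

The positions in block $t$ have the form $r^{-4}\omega_t-\beta d_t$ with $0\le\beta\le1/(2r^{12})$. So the contribution is within $2/r^2$ of $2(A_\nu-A_{3-\nu})$. The first two components together contribute at most
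$$4A_\nu(s,t)+5/r^2\le4[t_\nu<s_\nu]+5/r^2.\tag{4.7}$$

*Third component.* For $0\le b<r$, put
$$\tau_b=\frac1{6r^{12(b+1)}},\qquad\lambda_b=4\tau_b,\qquad\eta_b=\frac{\tau_b}{r^2}.$$
The sums in Lemma 2.5 are at most $8r^2/(r^6-1)<2/3$. Place two orthogonal copies $\zeta^1_{b,k},\zeta^2_{b,k}$ of the resulting vectors in $E$, orthogonally to the $\omega_t$.

In block $s$, start at $\zeta^1_{s_1,0}+\zeta^2_{s_2,0}$. During a phase of kind $\nu$, put $b=s_\nu$ and go $r^{12b}$ times around the triangle $\zeta^\nu_{b,0},\zeta^\nu_{b,1},\zeta^\nu_{b,2}$, keeping the other summand fixed. Each side takes $\tau_bL$ equal moves, which exactly fills the phase. Give the moves from $\zeta^\nu_{b,k}$ to $\zeta^\nu_{b,k+1}$ the colour $(\nu,k)$.

The third component of $Lu$ is $(\zeta^\nu_{b,k}-\zeta^\nu_{b,k+1})/\tau_b$, where $b=s_\nu$. The component of $z$ in copy $\nu$ lies on the triangle with index $t_\nu$.

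- If $t_\nu>s_\nu$, the contribution is at most $8r^{-12}\le2/r^2$.
- If $t_\nu=s_\nu$, it is at most $2\eta_b/\tau_b=2/r^2$.
- If $t_\nu<s_\nu$, it is at most $8$. When the colours agree, it equals $-4$ by (2.3).

Together with (4.7), this proves (b).

In each block, the second and third components return to their starting point, whose norm is at most $2r^{-4}$. Jumps occur only at the ends of blocks, so the defect is at most $4/r^2$. Finally, $L^2\|u\|^2\le Cr^{12r}$ and $L\ge r^{12r+2}$, whence $\|u\|^2\le Ca$. The other assertions in (a) are immediate from the construction. □

*Proof of Theorem 4.1.* Fix a small $\varepsilon\in(0,1)$, put $\varepsilon_k=4^{-k}\varepsilon$, and apply Lemma 4.4. Regard $H_0$ as a subspace of infinite codimension in $H$. All further vectors and auxiliary subspaces will be taken orthogonal to $H_0$ and to each other. Let $h_0'$ be one such unit vector, and put $x_1=h_0'$.

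Time is divided into rounds $k=1,2,\dots$. The following parameters depend on the round, although the notation does not show this. First choose $j_0\ge3$ such that
$$j_0^{-1/3}\le\varepsilon_k,\qquad13j^{2/3}\log_2j\le j\quad(j\ge j_0).$$
Let $\Lambda$ be $6\cdot2^{j_0}$ plus the number of moves in $\Gamma_k$. Next choose a time $N$, more than $16$ after the end of the preceding round, such that $g=g_N$ and $J=\lceil2\log_2N\rceil$ satisfy
$$J>j_0,\qquad g\ge\frac{100\Lambda}{\varepsilon_k},\qquad\frac{J^2}N\le\varepsilon_k,\qquad\text{and, if }p>0,\quad Jg^{-1/p}\le\varepsilon_k.\tag{4.8}$$
The hypothesis on $\{g_n\}$ permits this choice. Put $e_{J+1}=h_{k-1}'$ and $e_{j_0}=h_k$, and take new unit vectors $e_j$ for $j_0<j\le J$.

Round $k$ consists of a wait at $e_{J+1}$ through time $N$, then turns from $e_{j+1}$ to $e_j$ for $j=J,J-1,\dots,j_0$, and finally the path $\Gamma_k$.

**The cases $p=1,2$.** Let $L_j=6\cdot2^j$, and let $r_j$ be the largest power of $2$ not exceeding $\min\{j^{2/3},g^{1/(2p)}\}$. Then $r_j\ge2$, the number $6r_j^{13r_j}$ divides $L_j$, and
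$$\sum_{j=j_0}^Jr_j^{-2}\le4\sum_{j=j_0}^J\big(j^{-4/3}+g^{-1/p}\big)\le C\varepsilon_k.\tag{4.9}$$
Let turn $j$ be the path of Lemma 4.5 with parameters $r_j,L_j$ and a new auxiliary subspace. Use colours $5,\dots,10$ for even $j$ and $11,\dots,16$ for odd $j$. Let $\mathcal M$ consist of all the moves of all rounds, and define $\Phi_i$ and $P_i$ as in (4.1) and Lemma 4.2.

We need four estimates.

1. Distinct turns with the same colours lie in orthogonal subspaces. By Lemma 4.5, a move $(z,u,a,c)$ of a turn therefore satisfies $\Phi_c(z)\le Ca$. By (4.9) and Lemma 4.4(a), the sum of $\Phi_c(z)+a+\|u\|^2$ over the moves of round $k$, plus the defects, is at most $C\varepsilon_k$.

2. Let $z$ be a position of turn $j>j_0$. Lemma 4.4(c) gives $\Phi_i(z)=0$ for $i\le4$. Among the turns, only $j-1,j,j+1$ of the same round can contribute to $\Phi_i(z)$. By Lemma 4.5, for every $i$,
$$\Phi_i(z)\le\max_{|j'-j|\le1}(r_{j'}^2L_{j'})^{p-1}\Big(\frac{14}{L_{j'}}\Big)^p\le\frac{Cg^{1-1/p}}{L_j}.\tag{4.10}$$

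3. Only turn $J$ contributes to $\Phi_i(e_{J+1})$, so $\Phi_i(e_{J+1})\le4r_J^2/L_J\le J^2/N^2$. The wait, regarded as a sequence of idle times at $e_{J+1}$, thus costs at most $\varepsilon_k$ for any weights.

4. All moves satisfy $\|u\|^2\le Ca\le C$. Hence $\Phi_i(z)\le C$ at every position $z$.

*Simultaneous control.* During the wait, use the weights $1/16$. At a move of colour $c$, give weight $1/g$ to each other colour and weight $1-15/g$ to $c$. Since $g_n\ge g$ for $n\ge N$, this control has bound $\{g_n\}$. The last turn and $\Gamma_k$ together have $\Lambda$ moves. By estimates 2 and 4, the other colours add at most
$$C\big(Jg^{-1/p}+\Lambda/g\big)\le C\varepsilon_k$$
to the cost of the round.

*Sequential control.* During the wait, use the colours cyclically. At a move, use its own colour. In each turn with $L_j>g/8$, insert a *sweep* before the moves numbered $1,\,1+\lfloor g/4\rfloor,\,1+2\lfloor g/4\rfloor,\dots$. A sweep consists of $16$ idle times at the position of the next move, one for each colour.

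The remaining turns, which include turn $j_0$, have at most $g/4$ moves in all, and $\Gamma_k$ has at most $g/8$ moves. So at most $5g/8$ moves occur in succession without a sweep or a wait. Since $g\ge100$, the control satisfies (1.3) for all large $n$. Turn $j$ contains at most $CL_j/g$ sweeps. By (4.10), all the sweeps of the round cost at most $CJg^{-1/p}\le C\varepsilon_k$.

For either control, the total cost is at most $C\varepsilon$. By Lemma 4.2, for small $\varepsilon$ the iterates come within $\|y_1\|/3$ of both $h_k$ and $\xi_k$ in every round. Thus $\langle x_n,y_1\rangle$ is at most $\|y_1\|^2/3$ infinitely often, and at least $2\|y_1\|^2/3$ infinitely often. So $\{x_n\}$ does not converge weakly. This proves (ii).

For $p=2$, formula (4.1) shows that $\varphi_i=(2\Phi_i/\gamma)^{1/2}$ is convex and lower semicontinuous. Let $D_i\subset H\oplus\mathbb R$ be its epigraph. The point of $D_i$ nearest to $(x,0)$ is $(P_ix,\varphi_i(P_ix))$, since $P_ix$ minimizes $\|x-y\|^2+\varphi_i(y)^2$. Use the projections onto the $D_i$ in (1.2), and let $S$ be the projection onto $H\times\{0\}$. Starting from $(x_1,0)$, iteration (1.1) then produces $(x_n,0)$. As $H\oplus\mathbb R$ is isometric to $H$, this proves (iii).

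**The case $p=0$.** Let $P_1,\dots,P_4$ be the mappings of Lemma 4.2 for $\mathcal M=\bigcup_k\Gamma_k$, with exponent $1$ in (4.1). Put $\beta=1-\alpha$ for a sequential control and $\beta=(1-\alpha)/9$ for a simultaneous one. Let $\theta_j=2^{-j}\pi/2$.

For $\nu=0,1$, define a bounded skew-adjoint operator $B_\nu$ as follows. In every round, for $j_0\le j\le J$ and $j\equiv\nu\pmod2$, set
$$\beta B_\nu e_{j+1}=\theta_je_j,\qquad\beta B_\nu e_j=-\theta_je_{j+1}.$$
These planes are mutually orthogonal, and we put $B_\nu=0$ on their orthogonal complement. Let $P_5,\dots,P_8$ be the four mappings $(I\pm B_\nu)^{-1}$. They are resolvents of monotone operators and hence firmly nonexpansive. Implied constants below depend only on $\alpha$.

During the wait, use the eight mappings cyclically or with equal weights. Each moves $e_{J+1}$ by $O(2^{-J})$. By nonexpansiveness, the whole wait moves $e_{J+1}$ by $O(N2^{-J})=O(\varepsilon_k)$.

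For turn $j>j_0$, with $j\equiv\nu\pmod 2$, consider the list
$$P_1,\dots,P_8,\ (I-B_\nu)^{-1}.$$
For $j=j_0$, replace its first four entries by $P_5,\dots,P_8$. In the sequential case, a *cycle* is nine iterations using the list in order. In the simultaneous case, it is one iteration using the arithmetic mean of the list. Turn $j$ consists of $2^j$ cycles.

Let $z$ lie on the quarter circle from $e_{j+1}$ to $e_j$. If $j>j_0$, then $P_1,\dots,P_4$ fix $z$, by Lemma 4.4(c). The vectors arising in one cycle lie in the span of the $e_l$ of this round with $|l-j|\le10$, on which $B_0$ and $B_1$ have norm $O(2^{-j})$. Moreover,
$$(I\mp B)^{-1}=I\pm B+(I\mp B)^{-1}B^2 .$$
The first-order terms cancel in pairs, except for the last entry of the list. So one cycle sends $z$ to $z+\beta B_\nu z+O(4^{-j})$, which is within $O(4^{-j})$ of the rotation of $z$ by $\theta_j$. By nonexpansiveness, turn $j$ sends $e_{j+1}$ to $e_j+O(2^{-j})$. These errors sum to $O(2^{-j_0})=O(\varepsilon_k)$.

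Along $\Gamma_k$, use the colour of each move. By Lemmas 4.2 and 4.4, the orbit starting at $h_k$ passes within $O(\sqrt{\varepsilon_k})$ of $\xi_k$ and ends within $O(\sqrt{\varepsilon_k})$ of $h_k'$.

The last turn and $\Gamma_k$ take at most $2\Lambda$ iterations. By (4.8), the sequential control therefore has bound $\{g_n\}$. In the simultaneous case, replace $w_{n,i}$ by $(1-8/g)w_{n,i}+1/g$ during these iterations. All other weights are at least $1/9$, so the required bound holds. The replacement changes each iteration by at most $16/g$ on the unit ball, for a total error of at most $32\Lambda/g\le\varepsilon_k$.

All iterations are nonexpansive, so the errors add. The iterates come within $O(\sum_k\sqrt{\varepsilon_k})=O(\sqrt\varepsilon)$ of $h_k$ and $\xi_k$ in every round. For small $\varepsilon$, weak divergence follows as before. This proves (i). □

Theorems 3.1 and 4.1 together give every entry of the table in Section 1. We record the case of plain products separately.

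**Corollary 4.6.** *Let $H$ be infinite-dimensional and $\{g_n\}$ a nondecreasing sequence of positive integers. The following are equivalent.*

(a) *$g_n=O(\log n)$.*

(b) *For every finite family of proximal mappings $P_1,\dots,P_m$ on $H$ with a common fixed point, every $x\in H$, and every order $\{i_n\}$ that defines a sequential control with bound $\{g_n\}$, the sequence $P_{i_n}\cdots P_{i_1}x$ converges weakly.*

*Proof.* Take $S=I$ and $\alpha_n=0$ in Theorems 3.1(ii) and 4.1(ii). □

## 5 Applications

We first consider systems of equilibrium problems. Let $D\subset H$ be nonempty, closed and convex. The usual assumptions on a bifunction $\psi:D\times D\to\mathbb R$ are the following, for all $x,y,z\in D$:

(A1) $\psi(x,x)=0$;

(A2) $\psi(x,y)+\psi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\psi(tz+(1-t)x,y)\le\psi(x,y)$;

(A4) $\psi(x,\cdot)$ is convex and lower semicontinuous.

Write $EP(\psi)=\{x\in D:\psi(x,y)\ge0\text{ for all }y\in D\}$.

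**Lemma 5.1.** [10] *Under (A1)–(A4), for each $x\in H$ there is a unique point $J_\psi x\in D$ such that*
$$\psi(J_\psi x,y)+\langle y-J_\psi x,J_\psi x-x\rangle\ge0\qquad(y\in D).$$
*The mapping $J_\psi$ is firmly nonexpansive, and $F(J_\psi)=EP(\psi)$.*

**Theorem 5.2.** *Let $H$ be infinite-dimensional, $0<\alpha<1$, and $\{g_n\}$ nondecreasing. Consider finite families of bifunctions $\psi_i$ satisfying (A1)–(A4), and nonspreading mappings $S:H\to H$, such that $F=F(S)\cap\bigcap_iEP(\psi_i)\ne\emptyset$. Let*
$$x_{n+1}=\alpha x_n+(1-\alpha)SJ_{\psi_{i_n}}x_n,$$
*where $\{i_n\}$ defines a sequential control with bound $\{g_n\}$.*

(a) *All such sequences converge weakly to a point of $F$ if and only if $\{g_n\}$ is bounded.*

(b) *Restrict $S$ to be proximal and the bifunctions to have the form $\psi_i(x,y)=f_i(y)-f_i(x)$. Then all such sequences converge weakly to a point of $F$ if and only if $g_n=O(\log n)$.*

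*Proof.* In (b), $J_{\psi_i}$ is the proximal mapping of $f_i$, extended by $+\infty$ outside its domain. Sufficiency in both parts therefore follows from Lemma 5.1 and Theorem 3.1.

The functions $\Phi_i$ used for Theorem 4.1(i) and (ii) are Lipschitz, because the exponent in (4.1) is $1$ and the displacements are bounded. Thus every mapping $P_i$ in those two examples equals $J_\psi$, with $D=H$, for
$$\psi(x,y)=\frac{\Phi_i(y)-\Phi_i(x)}\gamma\qquad\text{or}\qquad\psi(x,y)=\pm\langle B_\nu x,y-x\rangle .$$
Both forms satisfy (A1)–(A4), and example (ii) uses only the first. This proves necessity. □

Almost sure convergence theorems such as those of [11] allow an exceptional set that depends on the mappings and the starting point. For proximal mappings used in independent random order, the logarithmic condition removes this dependence.

**Theorem 5.3.** *Let $i_1,i_2,\dots$ be independent random elements of $\{1,\dots,m\}$, each taking every value with probability at least $\delta>0$. Almost every realization has the following property. For every real Hilbert space, all proximal mappings $P_1,\dots,P_m$ on it with a common fixed point, and every starting point $x$, the sequence $P_{i_n}\cdots P_{i_1}x$ converges weakly to a common fixed point.*

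*Proof.* Put $g_n=\lceil2\delta^{-1}\log(n+1)\rceil$. For large $n$, the probability that some index is missing from the last $g_n$ terms is at most $me^{-\delta g_n}\le m/n^2$. By the Borel–Cantelli lemma, (1.3) holds almost surely. This event depends only on the order, and on it Theorem 3.1(ii) applies with $S=I$ and $\alpha_n=0$. □
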